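# The Worst-Case Price of Fast Quantile Tracking in Concave Quantile-Based Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile-Based Policy Optimization (QPO), due to Jiang, Hu and Peng, maximizes a quantile of the cumulative reward by coupling a quantile tracker with step size $\beta_k$ to a policy update with step size $\gamma_k$. Its theory requires $\gamma_k=o(\beta_k)$. We determine the cost of this requirement when the quantile is concave on a bounded parameter set, rewards and scores are bounded, and the reward density is bounded above and, near the quantile, below. For $1/n\le\lambda\le\sqrt n$, the best worst-case optimality gap after $n$ episodes, among deterministic step sizes with $\gamma_k\le\lambda\beta_k$, is $(\lambda n)^{-1/3}$ up to a factor $O(\log n)$. The lower bound also covers arbitrary deterministic batch sizes and averaging weights. Thus no deterministic schedule with a fast tracker or a single time scale beats $n^{-1/3}$ in the worst case. With the time scales reversed, the last iterate of the same recursions attains the minimax rate $n^{-1/2}$ up to logarithms, in any dimension.

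## 1 Introduction

Quantile criteria let a reinforcement learning (RL) agent optimize the tail of its reward distribution. They complicate policy gradient methods, because the ascent direction depends on the unknown quantile of the current policy. Jiang, Hu and Peng [1] address this difficulty with QPO, which updates a quantile estimate and the policy from the same episodes. They prove convergence for a strictly concave objective when the quantile estimate moves on the faster time scale.

This ordering is natural, since the policy update is biased whenever the estimate is wrong. However, a fast tracker is also a noisy one. In this paper, we ask how far the convergence theorem of [1] can be strengthened to a rate, and whether its ordering of the time scales is the right one.

We consider concave quantile objectives under the boundedness and density conditions of Section 3, with deterministic step sizes in $(0,1]$. The table gives the worst-case expected optimality gap after $n$ episodes.

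| Step sizes | Worst-case gap |
|---|---|
| Best with $\gamma_k\le\lambda\beta_k$, where $1/n\le\lambda\le\sqrt n$ | $(\lambda n)^{-1/3}$, up to $O(\log n)$ |
| Any fixed sequences with $\gamma_k=o(\beta_k)$ | $\omega(n^{-1/3})$ |
| $\beta_k\propto k^{-b}$, $\gamma_k\propto k^{-g}$, where $0<b<1$, $b/2<g<1$ | $n^{-\min\{b/2,\,1-g\}}$, up to $O(\sqrt{\log n})$ |
| $\beta_k\sim k^{-1}\log^2k$, $\gamma_k\sim k^{-1/2}/\log k$ | $O(n^{-1/2}\log^{3/2}n)$ |

No algorithm can beat $n^{-1/2}$ on this class. QPO comes within logarithms of that rate, but only if its policy step is allowed to exceed its quantile step by a factor of nearly $\sqrt n$.

The lower bound uses a one-step decision problem, depending on $n$ and $\lambda$, whose mean policy update points the right way only when the quantile estimate is very accurate. For the upper bound, the usual argument that the policy is almost frozen while the tracker converges is unavailable. We use instead a special feature of QPO: the tracked quantity is the objective itself. Concavity limits how far the objective can fall, so even a very slow tracker stays essentially below it. The tracking errors then have essentially one sign, and their sum telescopes.

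## 2 Related Work

### 2.1 Quantile Optimization

Multi-time-scale methods for quantiles are developed in [1, 2, 3, 4], and for distortion risk measures in [5, 6]. A single-time-scale scheme based on quantile trackers appears in [7]. The closest rate result is [2], which bounds the mean squared parameter error of QPO by $O(\gamma_k+\gamma_k^2/\beta_k^2+\beta_k)$ under strong concavity and two-sided density bounds. The optimization rates in [5, 6] also require strong curvature. The bound of [2] gives no information when $\gamma_k\ge\beta_k$. Ours requires no curvature and has no lag term $\gamma_k/\beta_k$.

### 2.2 Lower Bounds for Two-Time-Scale Recursions

The analysis in [1] rests on Borkar's theorem [8]. Han, Li and Zhang [9] and Sarkar and Aggarwal [10] show, for contractive systems, that nonlinear coupling can turn fluctuations of the fast iterate into a bias of the slow one. Our lower bound uses this mechanism. What we add is its realization by the QPO gradient estimator, and a proof covering all deterministic step and batch sizes, including nonmonotone ones. Barriers for non-expansive systems, and corrections using derivative oracles, are studied in [11].

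### 2.3 Convex Stochastic Optimization

Basic two-time-scale methods for convex compositional and bilevel problems have $O(n^{-1/4})$ guarantees [12, 13]. The rate $n^{-1/2}$ is available for other algorithms, through convexity of the individual layers [14] or variance reduction with smooth sample functions [15]. We assume neither. Our Lemma 6 uses the idea of taking earlier iterates as comparison points, from last-iterate analyses of stochastic gradient descent [16, 17], together with the successive halving of time windows used in [18].

To our knowledge, matching upper and lower bounds for QPO on concave problems have not been given before. Section 3 fixes the setting. Sections 4 and 5 prove the lower and upper bounds, Section 6 applies them to specific step sizes, and Section 7 concludes.

## 3 Problem Formulation and Preliminaries

### 3.1 Quantile Criterion

Consider a Markov decision process (MDP) with horizon $T$ and policy $\pi(a|s;\theta)$, where $\theta$ lies in a compact convex subset $\Theta$ of a Euclidean space. An episode produces a cumulative reward $R$ and a score
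$$S=\sum_{t=0}^{T-1}\nabla_\theta\log\pi(a_t|s_t;\theta).$$
Let $F(r;\theta)$ and $f(r;\theta)$ be the distribution function and density of $R$. Fix $\alpha\in(0,1)$. Write $Q(\theta)$ for the $\alpha$-quantile of $R$, and $Q^*=Q(\theta^*)$ for its maximum over $\Theta$.

### 3.2 The QPO Recursions

Iteration $k$ draws $N_k$ independent episodes under $\theta_k$. Let $I_k$ and $D_k$ be their averages of $\mathbf 1\{R\le q_k\}$ and $-\mathbf 1\{R\le q_k\}S$, respectively. With $\varphi$ the Euclidean projection onto $\Theta$, the updates are
$$q_{k+1}=q_k+\beta_k(\alpha-I_k),\qquad \theta_{k+1}=\varphi(\theta_k+\gamma_kD_k).\tag{1}$$
A *schedule* is a deterministic sequence $(\beta_k,\gamma_k,N_k)$ with $\beta_k,\gamma_k\in(0,1]$. For $N_k=1$, these are the recursions analyzed in [1, 2]. Let $\mathcal F_k$ be the history before iteration $k$, and put $\xi_k=F(q_k;\theta_k)-I_k$.

### 3.3 Problem Class

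For $M\ge1$, let $\mathcal P_M$ consist of the problems, with initial values $\theta_0\in\Theta$ and $|q_0|\le M+1$, that satisfy the following conditions.

**Assumptions:**

**H1:** $F$ is jointly continuously differentiable, and $\nabla_\theta F(r;\theta)=\mathbb E[\mathbf 1\{R\le r\}S]$.

**H2:** $Q$ is concave on $\Theta$.

**H3:** $|R|\le M$, $\|S\|\le M$ and $\operatorname{diam}\Theta\le M$.

**H4:** $f\le M$ everywhere, and $f(r;\theta)\ge1/M$ whenever $|r-Q(\theta)|\le1/M$.

The theorem of [1] says "strictly convex", but the inequality used in its proof is strict concavity. It also assumes that every quantile is $C^1$ in $\theta$ (A1), that $\nabla_\theta F$ is Lipschitz (A2), and that scores are bounded (A4). Our hard instances for QPO satisfy all of these, with a strictly concave objective. Our upper bound needs only H1–H4.

For a schedule with $N_k=1$, define the worst-case gap
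$$\mathcal E_n=\sup_{\mathcal P_M}\mathbb E[Q^*-Q(\theta_n)].$$

## 4 Lower Bounds

### 4.1 A One-Step MDP

Fix the following constants, which depend only on $\alpha$:
$$\nu=\frac{\min\{\alpha,1-\alpha\}}2,\qquad K=\frac{256}{\nu^2},\qquad W=\frac{4(K+1)}\nu,\qquad \eta=\frac1{80K^2}.$$
We use three fixed $C^1$ functions.

- $F_0$ is a distribution function with $F_0(r)=\alpha+\nu r$ on $[-1,1]$. Its density $f_0$ is positive exactly on $(-2,2)$.
- $\chi$ equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, is monotone on each side of zero, and satisfies $|\chi'|\le3$.
- $\zeta(x)=((1-x^2)^+)^2$, which satisfies $|\zeta'|\le2$.

For $0<\varepsilon\le\eta/W$, put $w=W\varepsilon$ and
$$\psi(r)=\varepsilon\big[(K+1)\zeta(r/w)-K\chi(r)\big].$$
Then $w\le\eta$, $6K\varepsilon\le\eta\le\nu/2$, and
$$\psi(0)=\varepsilon,\quad -K\varepsilon\le\psi\le\varepsilon,\quad |\psi'|\le\frac\nu2,\quad \psi(r)=-K\varepsilon\ \text{ for } w\le|r|\le\frac12.\tag{2}$$
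The positive and negative parts of $\psi'$ both have integral $V=(2K+1)\varepsilon$.

The MDP has $T=1$, two actions $\pm$, and $\Theta=[0,1]$. Its initial state is *active* with probability $3V$ and *idle* otherwise. The policy plays $+$ with probability $(1+\theta)/3$ in the active state and $1/2$ in the idle state. The next state is a real number, which is paid as the reward. Its density is as follows.

| State and action | Density |
|---|---|
| active, $+$ | $(\psi')^-/V$ |
| active, $-$ | $(\psi')^+/V$ |
| idle, either action | $\big(f_0-(\psi')^--2(\psi')^+\big)/(1-3V)$ |

The last density is nonnegative by (2). We start QPO at $\theta_0=q_0=0$.

**Lemma 1.** *In this MDP, $F(r;\theta)=F_0(r)-\theta\psi(r)$. Assumptions A1, A2 and A4 of [1] hold. The function $Q$ is strictly concave, $Q(0)=0$, and $Q^*-Q(\theta)\ge\varepsilon(1-\theta)$. Moreover,*
$$\mathbb E[D_k|\mathcal F_k]=\psi(q_k),\qquad \mathbb E[D_k^2|\mathcal F_k]\le\mathbb E\big[|D_k|\,\big|\,\mathcal F_k\big]\le9K\varepsilon.\tag{3}$$

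*Proof.* Mixing the three densities gives $f_0-\theta\psi'$. This density is continuous, positive on $(-2,2)$, and at least $\nu/2$ on $[-1,1]$. The implicit function theorem gives A1, and $\partial_\theta F=-\psi$ gives A2. The score vanishes in the idle state and has absolute value at most one in the active state. This gives A4 and, since $3V\le9K\varepsilon$, also (3).

We have $F(0;\theta)\le\alpha\le F(\varepsilon/\nu;\theta)$. Hence $Q\in[0,\varepsilon/\nu]\subset[0,w/2]$ and $\nu Q=\theta\psi(Q)$. On $[0,\varepsilon/\nu]$, the function $\psi$ is concave, strictly decreasing and at least $\varepsilon/2$. Therefore
$$Q'(\theta)=\frac{\psi(Q)}{\nu-\theta\psi'(Q)}\ge\frac{\varepsilon}{3\nu}\ge\varepsilon.$$
As $\theta$ increases, the numerator strictly decreases and the denominator does not decrease. Thus $Q$ is strictly concave. ∎

**Rescaling.** Multiply the rewards by $1/\eta$ and the parameter by $1/\sqrt\eta$. The rescaled problem belongs to $\mathcal P_{M_0}$ for some $M_0=M_0(\alpha)$, and its Lipschitz constant in A2 is also bounded independently of $\varepsilon$. A run on it with steps $(\beta_k,\gamma_k)$ corresponds exactly to a run on the original problem with steps $(\eta\beta_k,\eta\gamma_k)$. Its optimality gap is larger by the factor $1/\eta$. It therefore suffices to study the original problem with $\beta_k,\gamma_k\le\eta$, which we assume in Lemmas 2 and 3.

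### 4.2 Fluctuation of the Tracker

Put $m=\nu/(64w)^2$, a constant multiple of $\varepsilon^{-2}$. Call an index $k$ *noisy* if some $j<k$ satisfies
$$\sum_{l=j}^{k-1}\beta_l\ge\frac18,\qquad \sum_{l=j}^{k-1}N_l\le m.$$
Otherwise call it *quiet*. For noisy $k$, let $j(k)$ be the largest such $j$. By maximality, the first sum is then at most $\frac18+\eta\le\frac14$.

**Lemma 2.** *For every $j$, $\mathbb P(|q_j|>\frac14)\le48\eta/\nu$. If $k$ is noisy and $j=j(k)$, then $\mathbb E[\psi(q_k)|\mathcal F_j]\le-\varepsilon$ on the event $\{|q_j|\le\frac14\}$.*

*Proof.* Outside $[-2,2]$ the tracker moves toward zero, so $|q_l|\le3$. On this range, $r(F_0(r)-\alpha)\ge\nu r^2/3$. Squaring (1) gives
$$\mathbb Eq_{l+1}^2\le(1-2\nu\beta_l/3)\,\mathbb Eq_l^2+\beta_l(6K\varepsilon+\eta).$$
By induction, $\mathbb Eq_l^2\le3\eta/\nu$. Markov's inequality gives the first claim.

For the second, condition throughout on $\mathcal F_j$ with $|q_j|\le\frac14$. Then $|q_l|\le\frac12$ for $j\le l\le k$, so
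$$q_{l+1}=(1-\nu\beta_l)q_l+\beta_l\theta_l\psi(q_l)+\beta_l\xi_l.$$
Let $\omega_l=\beta_l\prod_{i=l+1}^{k-1}(1-\nu\beta_i)$, which lies in $[\beta_l/2,\beta_l]$. Unrolling the recursion gives an $\mathcal F_j$-measurable $z$ such that
$$|q_k-Y|\le K\varepsilon/4\le w,\qquad Y=z+X,\qquad X=\sum_{l=j}^{k-1}\omega_l\xi_l.$$
By Cauchy–Schwarz,
$$s^2:=\sum_{l=j}^{k-1}\frac{\omega_l^2}{N_l}\ge\frac{(\sum\omega_l)^2}{\sum N_l}\ge\frac1{256m}.$$

The $\xi_l$ are martingale differences, and $F(q_l;\theta_l)\in[\nu,1-\nu]$ on this window. Hence $\mathbb EX=0$ and $\mathbb EX^2\ge\nu s^2/2$. Hoeffding's lemma, applied to each indicator, gives $\mathbb P(|X|>t)\le2e^{-2t^2/s^2}$, and so $\mathbb EX^4\le s^4$. Consequently,
$$\mathbb EY^2\ge\frac\nu2(z^2+s^2)\ge8w^2,\qquad \mathbb EY^4\le8(z^2+s^2)^2.$$
The Paley–Zygmund inequality yields
$$\mathbb P(|Y|\ge2w)\ge\mathbb P\big(Y^2\ge\tfrac12\mathbb EY^2\big)\ge\frac{(\mathbb EY^2)^2}{4\,\mathbb EY^4}\ge\frac{\nu^2}{128}=\frac2K.$$
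When $|Y|\ge2w$, we have $w\le|q_k|\le\frac12$, so $\psi(q_k)=-K\varepsilon$. Otherwise $\psi(q_k)\le\varepsilon$. The claim follows. ∎

### 4.3 Lower Bound for QPO

We next show that substantial progress requires quiet iterations.

**Lemma 3.** *Suppose that*

*(i) $\varepsilon\sum_{l=j(k)}^{k-1}\gamma_l\le\eta$ for every noisy $k<J$, and*

*(ii) $\varepsilon\sum_{k<J,\ k\text{ quiet}}\gamma_k\le1/24$.*

*Then $\mathbb E\theta_k\le\frac12$ for all $k\le J$. The same conclusion holds if, instead, $\varepsilon\sum_{k<J}\gamma_k\le1/12$.*

*Proof.* Let $v_k=\mathbb E\theta_k^2$. It suffices to show $v_k\le\frac14$. Projection onto $[0,1]$ does not increase absolute values, so (3) gives
$$v_{k+1}\le v_k+2\gamma_k\mathbb E[\theta_k\psi(q_k)]+9K\varepsilon\gamma_k^2\le v_k+3\varepsilon\gamma_k.\tag{4}$$
This proves the last assertion.

Now let $k$ be noisy and $j=j(k)$. Lemma 2 gives
$$\mathbb E[\theta_j(\psi(q_k)+\varepsilon)]\le2\varepsilon\,\mathbb P(|q_j|>\tfrac14)\le96\eta\varepsilon/\nu.$$
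By (3) and (i), $\mathbb E|\theta_k-\theta_j|\le9K\eta$. Since $|\psi+\varepsilon|\le K\varepsilon$ and $\mathbb E\theta_k\ge v_k$, we obtain
$$\mathbb E[\theta_k\psi(q_k)]\le-\varepsilon v_k+(96/\nu+9K^2)\eta\varepsilon.$$
Also $(96/\nu+9K^2+9K/2)\eta\le10K^2\eta=\frac18$. The first inequality in (4) therefore becomes
$$v_{k+1}-\tfrac18\le(1-2\varepsilon\gamma_k)(v_k-\tfrac18).$$
Thus $(v_k-\frac18)^+$ does not increase at noisy indices. By (4) and (ii), its total increase at quiet indices is at most $\frac18$. ∎

**Theorem 1.** *There is $c=c(\alpha)>0$ with the following property. For every $n\ge1$ and $\lambda\in[1/n,\sqrt n]$, there is a one-step problem in $\mathcal P_{M_0}$, with strictly concave $Q$ and $q_0=Q(\theta_0)$, on which*
$$\mathbb E[Q^*-Q(\hat\theta)]\ge c(\lambda n)^{-1/3}.$$
*This holds for every schedule with $\gamma_k\le\lambda\beta_k$, every $J$ with $\sum_{k<J}N_k\le n$, and every convex combination $\hat\theta$ of $\theta_0,\dots,\theta_J$ with deterministic weights.*

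*Moreover, if $M\ge M_0$, every fixed schedule with $N_k=1$ and $\gamma_k=o(\beta_k)$ satisfies $n^{1/3}\mathcal E_n\to\infty$.*

*Proof.* By the rescaling, which preserves $\gamma_k/\beta_k$, assume $\beta_k,\gamma_k\le\eta$. Group the indices $k<J$ by the value of $\lfloor m^{-1}\sum_{l<k}N_l\rfloor$. There are at most $n/m+1$ groups.

Consider a group containing a quiet index. Let $j$ be its first index and $k$ its last quiet index. Then $\sum_{l=j}^{k-1}N_l<m$, so quietness forces $\sum_{l=j}^{k-1}\beta_l<\frac18$. Adding $\beta_k$ and summing over groups gives
$$\sum_{k<J,\ k\text{ quiet}}\beta_k\le\frac14\Big(\frac nm+1\Big).$$

Take $\varepsilon=c'(\lambda n)^{-1/3}$ with $c'\le\eta/W$. The range of $\lambda$ gives $\varepsilon\le c'$ and $\varepsilon\lambda\le c'$. The left sides of (i) and (ii) are therefore at most
$$\frac{c'}4\qquad\text{and}\qquad\frac14\Big(\frac{4096W^2}{\nu}c'^3+c'\Big).$$
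Choose $c'$ so that each is at most half its permitted value. Lemma 3 gives $\mathbb E\hat\theta\le\frac12$, and Lemma 1 gives an expected gap of at least $\varepsilon/2$.

For the last assertion, fix $\lambda>0$. Only finitely many indices violate $\gamma_k\le\lambda\beta_k$. They add $O(\varepsilon)=o(1)$ to the left sides of (i) and (ii). Hence $\liminf_n n^{1/3}\mathcal E_n\ge c\lambda^{-1/3}$, and we let $\lambda\downarrow0$. ∎

### 4.4 Lower Bound for All Algorithms

The following benchmark is a standard two-point argument. We enlarge $M_0$ to include its two instances.

**Lemma 4.** *Any algorithm that uses $n$ episodes, with adaptively chosen policies, has expected gap at least $1/(64\sqrt n)$ on some problem in $\mathcal P_{M_0}$.*

*Proof.* Take one initial state, $\Theta=[0,1]$, $\pi(+;\theta)=(1+\theta)/3$ and $\varepsilon=\nu/(24\sqrt n)$. For $\iota\in\{-1,1\}$, give the actions $+$ and $-$ the reward densities $f_0-2\iota\varepsilon\chi'$ and $f_0+\iota\varepsilon\chi'$. Both are at least $\nu/2$ on $[-1,1]$. Then $F=F_0-\iota\varepsilon\theta\chi$ and $Q(\theta)=\iota\varepsilon\theta/\nu$.

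For either action, the $\chi^2$ divergence between the instances is at most $288\varepsilon^2/\nu$, and so is the Kullback–Leibler divergence. By the chain rule and Pinsker's inequality, the laws of the two runs are within $\frac14$ in total variation. The respective gaps are $(\varepsilon/\nu)\hat\theta$ and $(\varepsilon/\nu)(1-\hat\theta)$. Their expectations sum to at least $3\varepsilon/(4\nu)=1/(32\sqrt n)$. ∎

## 5 Convergence Analysis

In this section, we prove the matching upper bound. Fix a problem in $\mathcal P_M$, let $N_k=1$ and $n\ge3$, and put $\Lambda=\log n$. Assume that for all $k<n$,
$$\beta_k\in[\beta,2\beta],\quad\gamma_k\in[\gamma,2\gamma],\qquad \frac{C_0\Lambda}n\le\beta\le\frac12,\qquad\gamma\le\frac{\sqrt\beta}{C_0\Lambda^{3/2}}.\tag{5}$$
The constant $C_0\ge1$ will be chosen last. We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ depending only on $M$, and in particular not on $C_0$. The same convention applies to $O(\cdot)$.

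Put $\sigma=\sqrt{\beta\Lambda}$. Condition (5) implies
$$\max\{\beta,\ \gamma\Lambda^2,\ n^{-1/2}\}\le\sigma,\qquad n\beta\ge C_0\Lambda,\qquad\frac\beta{\gamma\sigma}\ge C_0\Lambda.\tag{6}$$
We follow three errors:
$$\Delta_k=Q^*-Q(\theta_k),\qquad e_k=q_k-Q(\theta_k),\qquad h_k=Q^*-q_k=\Delta_k-e_k.$$
The tracker moves toward zero outside $[-M,M]$, so $|q_k|\le M+1$. All three errors are thus bounded by $2M+1$ in absolute value. By H4,
$$F(q_k;\theta_k)-\alpha=f_ke_k\quad\text{for some }f_k\in[\mu,M],\qquad\mu=\frac1{M^2(2M+1)}.$$

Let $\bar D(r,\theta)=-\nabla_\theta F(r;\theta)$ and $\delta_k=D_k-\bar D(q_k,\theta_k)$. Implicit differentiation, H1, H3 and H4 give
$$\bar D(Q(\theta),\theta)=f(Q(\theta);\theta)\nabla Q(\theta),\qquad\|\bar D(r,\theta)-\bar D(Q(\theta),\theta)\|\le M^2|r-Q(\theta)|.$$
In particular $\|\nabla Q\|\le M^2$. One iteration therefore changes $\Delta_k$ by $O(\gamma)$, and changes $e_k$ and $h_k$ by $O(\sigma)$.

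For $x\in\Theta$ with $Q(x)\ge Q(\theta_l)$, concavity and non-expansiveness of $\varphi$ give
$$\begin{aligned}\|\theta_{l+1}-x\|^2\le{}&\|\theta_l-x\|^2-\frac{2\gamma}M\big(Q(x)-Q(\theta_l)\big)+4M^2\gamma|e_l|\,\|\theta_l-x\|\\&+2\gamma_l\langle\delta_l,\theta_l-x\rangle+4M^2\gamma^2.\end{aligned}\tag{7}$$

For a window $0\le j<k\le n$, write $\ell=k-j$ and $\rho_{jk}=\max_{j\le l\le k}\|\theta_l-\theta_j\|$. Sums without limits run over $j\le l<k$.

**Lemma 5.** *With probability at least $1-1/n$, every window satisfies*
$$h_k-h_j=\sum\beta_lf_le_l+O\big(\sigma\sqrt{\beta\ell}\big),\tag{8}$$
$$\Big|\sum\gamma_l\langle\delta_l,\theta_l-\theta_j\rangle\Big|\lesssim(\rho_{jk}+\gamma)\,\gamma\sqrt{\ell\Lambda},\tag{9}$$
$$\frac1\ell\sum\Delta_l\lesssim\frac1\ell\sum|e_l|+\sigma+\frac1{\gamma\ell}.\tag{10}$$

*Proof.* For each window, apply the Azuma–Hoeffding inequality, with failure probability $n^{-5}$, to
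$$\sum\beta_l\xi_l,\qquad\sum\gamma_l\langle\delta_l,\theta_l-\theta^*\rangle,\qquad\sum\gamma_l\langle\delta_l,\theta_l-\theta_j\rangle\mathbf 1\{\|\theta_l-\theta_j\|\le2M\gamma i\}$$
for $i=1,\dots,n$. The respective bounds are $O(\beta\sqrt{\ell\Lambda})$, $O(\gamma\sqrt{\ell\Lambda})$ and $O(\gamma^2i\sqrt{\ell\Lambda})$. There are at most $n^4$ sums, so a union bound gives the stated probability.

The first bound is (8). Since $\rho_{jk}\le2M\gamma n$, taking the least $i\ge1$ with $2M\gamma i\ge\rho_{jk}$ gives (9). Finally, summing (7) with $x=\theta^*$ gives
$$\gamma\sum\Delta_l\lesssim1+\gamma\sum|e_l|+\gamma\sqrt{\ell\Lambda}+\gamma^2\ell.$$
Using $\gamma\sqrt{\ell\Lambda}\le1+\gamma^2\ell\Lambda$ and (6) gives (10). ∎

From now on we work on this event, and all arguments are deterministic. For any $C$, we have $C\sigma\sqrt{\beta\ell}\le\mu\beta\ell\sigma/2+C^2\sigma/(2\mu)$. Hence (8) implies
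$$e_l\ge\sigma\text{ on }[j,k)\quad\Longrightarrow\quad h_k-h_j\ge\frac{\mu\beta}2\sum e_l-O(\sigma),\tag{11}$$
$$e_l\le-\sigma\text{ on }[j,k)\quad\Longrightarrow\quad h_k-h_j\lesssim\sigma.\tag{12}$$

The next lemma bounds how far the objective can fall. Tracking errors enter only through their squares, and the noise term does not grow with the window.

**Lemma 6.** *Every window satisfies $\Delta_k-\Delta_j\lesssim\gamma\sum e_l^2+\sigma$.*

*Proof.* Call $i\in[j,k]$ a *record* if $\Delta_l\ge\Delta_i$ for all $i\le l\le k$. Let $i$ be a record with $p=k-i\ge2$, and put
$$\rho=\rho_{ik},\qquad Y=\gamma\sum_{l=i}^{k-1}|e_l|,\qquad Z=\gamma\sqrt{p\Lambda}.$$
Since $i$ is a record, (7) applies with $x=\theta_i$. Summing it and using (9) gives, for $i<t\le k$,
$$\|\theta_t-\theta_i\|^2+\frac{2\gamma}M\sum_{l=i}^{t-1}(\Delta_l-\Delta_i)\lesssim\rho(Y+Z)+Z^2.$$
Every term on the left is nonnegative. Maximizing over $t$ shows that $\rho\lesssim Y+Z$. Taking $t=k$ then gives
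$$\gamma\sum_{l=i}^{k-1}(\Delta_l-\Delta_i)\lesssim Y^2+Z^2.$$

Let $i'$ minimize $\Delta_l$ over $k-\lfloor p/2\rfloor\le l\le k$. Then $i'$ is a record and $k-i'\le p/2$. At least $\lfloor p/2\rfloor$ terms of the last sum are at least $\Delta_{i'}-\Delta_i$, so
$$\Delta_{i'}-\Delta_i\lesssim\frac\gamma p\Big(\sum_{t=1}^p|e_{k-t}|\Big)^2+\gamma\Lambda\le\frac{2\gamma}{\sqrt p}\sum_{t=1}^p\sqrt t\,e_{k-t}^2+\gamma\Lambda.\tag{13}$$
The second inequality is Cauchy–Schwarz with $\sum_{t\le p}t^{-1/2}\le2\sqrt p$.

Start from a minimizer of $\Delta_l$ over $[j,k]$, which is a record with value at most $\Delta_j$. Repeat the passage from $i$ to $i'$ until $k-i\le1$. The remaining step, if any, costs $O(\gamma)$. The successive lengths $p$ at least halve. There are therefore $O(\Lambda)$ of them, and those with $p\ge t$ satisfy $\sum_p p^{-1/2}\le4t^{-1/2}$. Summing (13) gives
$$\Delta_k-\Delta_j\lesssim\gamma\sum e_l^2+\gamma\Lambda^2,$$
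and $\gamma\Lambda^2\le\sigma$ by (6). ∎

We now show that, after an initial period, the tracker never exceeds the current quantile by more than a constant times its own noise level.

**Lemma 7.** *If $C_0$ is large enough, then $e_k\lesssim\sigma$ for all $n/2\le k\le n$.*

*Proof.* Put $B=c_1\beta/\gamma$, where $c_1>0$ depends only on $M$. Subtract (11) from the bound of Lemma 6. If $c_1$ is small enough, the quadratic term is absorbed, and
$$\sigma\le e_l\le2B\text{ on }[j,k)\quad\Longrightarrow\quad e_k-e_j\le-\frac{\mu\beta}4\sum e_l+C_1\sigma.\tag{14}$$
Take $C_1=C_1(M)\ge2$ large enough that also $|e_{l+1}-e_l|\le C_1\sigma$. By (6), we have $B\ge2C_1\sigma$ when $C_0$ is large.

*Step 1: $e_l\le B$ at some time $l=O(\Lambda/\beta)$.* Consider a window of length $\ell=\lceil A/\beta\rceil$, with $A\ge1$, on which $e_l>B$. Let $\bar e=\ell^{-1}\sum e_l$. Since $\sigma\le B<\bar e$ and $1/(\gamma\ell)\le B/c_1$, inequality (10) gives an index $i$ in the window with
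$$|h_i|\le\Delta_i+e_i\lesssim\bar e.$$
Applying (11) on $[j,i]$ and $[i,k]$ gives $h_j\lesssim\bar e$ and $-h_k\lesssim\bar e$, with constants independent of $A$. On the whole window, (11) gives $h_k-h_j\ge\mu A\bar e/2-O(\sigma)$.

For a sufficiently large $A=A(M)$, it follows that $h_k-h_j\ge\max\{B,h_j,-h_k\}$. Equivalently,
$$h_k\ge\max\{h_j+B,\ 2h_j,\ h_j/2\}.$$
Recall that $|h_l|\le2M+1$ and $B\ge n^{-1/2}$. Along consecutive windows of this kind, $h$ exceeds $-B$ after $O(\Lambda)$ windows, exceeds $B$ after two more, and then at least doubles in each window. So there can be only $O(\Lambda)$ consecutive such windows.

*Step 2: if $e_j\le y$ with $\sigma\le y\le B$, then $e_k\le y+2C_1\sigma$ for all $j\le k\le n$.* Otherwise, let $k$ be the first violation and $i<k$ the last index with $e_i\le y$. Then $e_{i+1}\le y+C_1\sigma$, and (14) applies on $[i+1,k)$. It gives $e_k\le y+2C_1\sigma$, a contradiction.

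*Step 3: decay.* Suppose $e_j\le y$ with $C_1\sigma\le y\le B$. By Step 2, all later errors are at most $2B$. If $e_l>y/2$ throughout $[j,j+\ell]$, then (14) gives
$$0<e_{j+\ell}\le2y-\mu\beta\ell y/8.$$
Hence the error reaches $y/2$ or less within $\lceil16/(\mu\beta)\rceil$ iterations. Start at the time given by Step 1, with $y=\min\{B,2M+1\}$. After $O(\Lambda)$ halvings, the error is at most $C_1\sigma$. By Step 2, it then stays at most $3C_1\sigma$.

Steps 1 and 3 together use $O(\Lambda/\beta)$ iterations. By (6), this is at most $n/2$ for large $C_0$. ∎

**Theorem 2.** *There is $C_0=C_0(M)$ such that, for every problem in $\mathcal P_M$, every $n\ge3$ and every schedule with $N_k=1$ satisfying (5), with probability at least $1-1/n$,*
$$Q^*-Q(\theta_n)+|q_n-Q(\theta_n)|\le C_0\Big(\sqrt{\beta\log n}+\frac1{n\gamma}\Big).$$

*Proof.* Put $u_l=\Delta_l+|e_l|$ and $\kappa=\sigma+1/(n\gamma)$. All windows below lie in $[n/2,n]$.

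*Step 1: the tracking errors telescope.* By Lemma 7, $|e_l|\le-e_l+O(\sigma)$ and $-h_k\le e_k\lesssim\sigma$. Since $h_j\le u_j$, equation (8) gives
$$\beta\sum|e_l|\lesssim u_j+\sigma+\sigma\beta\ell.\tag{15}$$
Combining this with (10), we obtain, whenever $\beta\ell\ge1$,
$$\min_{j\le l<k}u_l\lesssim\frac{u_j}{\beta\ell}+\sigma+\frac1{\gamma\ell}.\tag{16}$$

*Step 2: a late iterate is good.* For a constant $A'\ge4$ to be chosen, let
$$L=\Big\lfloor\min\Big\{\frac n4,\ \frac1{A'\gamma\sigma}\Big\}\Big\rfloor.$$
If $C_0\ge2A'$, then (6) gives $\beta L\ge C_0\Lambda/(2A')$ and $1/(\gamma L)\lesssim A'\kappa$.

Apply (16) with $\ell=\lceil C/\beta\rceil$ for a large $C=C(M)$. Within $\ell$ iterations of any time $j$, there is a time at which $u\le u_j/2+O(\sigma+\beta/\gamma)$. Starting at $n-2L$ and repeating $O(\Lambda)$ times gives $u\lesssim\sigma+\beta/\gamma$. This takes at most $L$ iterations if $C_0$ is large relative to $A'$. One more application of (16), now with $\ell=L$, gives an index $j\in[n-2L,n)$ with
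$$u_j\lesssim\sigma+\frac1{\gamma L}\lesssim A'\kappa.$$

*Step 3: the iterates stay good.* Let $\Delta_{\max}$ and $e_{\max}$ be the maxima of $\Delta_l$ and $|e_l|$ over $[j,n]$. We first show that
$$e_{\max}\lesssim\Delta_{\max}+u_j+\sigma.\tag{17}$$
By Lemma 7, only indices $k$ with $e_k<-\sigma$ need attention. Let $i\ge j$ be the least index such that $e_l<-\sigma$ throughout $[i,k]$. By (12), $-e_k\le h_k\le h_i+O(\sigma)$. If $i=j$, then $h_i\le u_j$. Otherwise $e_{i-1}\ge-\sigma$, so $h_i\le\Delta_{\max}+O(\sigma)$. This proves (17).

Next, Lemma 6 and (15) give
$$\Delta_{\max}\lesssim u_j+\sigma+e_{\max}\Big[\frac{\gamma(u_j+\sigma)}\beta+\gamma\sigma L\Big].$$
By (6), $\gamma\kappa/\beta\le2/C_0$. The bracket is therefore $O(A'/C_0+1/A')$. Choose $A'=A'(M)$ large, and then $C_0$ large. Substituting (17), we can absorb $\Delta_{\max}$ into the left side. It follows that
$$u_n\le\Delta_{\max}+e_{\max}\lesssim u_j+\sigma\lesssim A'\kappa.$$
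The resulting constant does not depend on $C_0$, so we may take $C_0$ to exceed it. ∎

## 6 Examples of Step Sizes

Throughout this section, $M\ge M_0(\alpha)$ and $N_k=1$. Constants may depend on $\alpha$ and $M$. The exceptional event in Theorem 2 adds only $O(1/n)$ to the expected gap. Since that theorem is uniform over initial values, it also applies to any final segment of a run that satisfies (5).

### 6.1 Bounded Step-Size Ratio

**Corollary 1.** *For all sufficiently large $n$ and all $\lambda\in[1/n,\sqrt n]$,*
$$c(\lambda n)^{-1/3}\le\inf_{\gamma_k\le\lambda\beta_k}\mathcal E_n\le C(\lambda n)^{-1/3}\log n.$$

*Proof.* The lower bound is Theorem 1. For the upper bound, use the constant steps
$$\beta=\max\Big\{\frac{(\lambda n)^{-2/3}}2,\ \frac{C_0\Lambda}n\Big\},\qquad\gamma=\min\Big\{\lambda\beta,\ \frac{\sqrt\beta}{C_0\Lambda^{3/2}}\Big\}.$$
Theorem 2 gives $\mathcal E_n=O\big((\lambda n)^{-1/3}\sqrt\Lambda+\Lambda/\sqrt n\big)$. Finally, $n^{-1/2}\le(\lambda n)^{-1/3}$. ∎

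### 6.2 Polynomial Step Sizes

**Corollary 2.** *Let $\beta_k=\beta_0(k+1)^{-b}$ and $\gamma_k=\gamma_0(k+1)^{-g}$, where $\beta_0,\gamma_0\in(0,1]$, $0<b<1$ and $b/2<g<1$. For all sufficiently large $n$,*
$$c\big(n^{-b/2}+n^{g-1}\big)\le\mathcal E_n\le C\big(n^{-b/2}\sqrt{\log n}+n^{g-1}\big),$$
*where the constants may also depend on the schedule.*

*Proof.* For large $n$, the last $\lfloor n/2\rfloor$ iterations satisfy (5), because $b<1$ and $g>b/2$. Theorem 2 gives the upper bound.

The lower bound of order $n^{g-1}$ follows from the last assertion of Lemma 3, with $\varepsilon$ a small multiple of $n^{g-1}$.

For the other term, take $\varepsilon=c'n^{-b/2}$, with $c'$ small enough that $m\ge\lceil n^b/(8\eta\beta_0)\rceil$. After rescaling, all quantile steps before time $n$ are at least $\eta\beta_0n^{-b}$. Hence every $k<n$ with $\eta\sum_{l<k}\beta_l\ge\frac18$ is noisy. The number of quiet indices is thus bounded independently of $n$, and (ii) holds for large $n$. The left side of (i) is at most
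$$\frac\varepsilon4\max_{l<n}\frac{\gamma_l}{\beta_l}=O\big(n^{-b/2}+n^{b/2-g}\big)\to0.$$
Lemmas 1 and 3 give an expected gap of at least $\varepsilon/2$. ∎

This determines the worst-case exponent on the whole square $\frac12<b,g<1$. It is below $1/3$ on the region $g>b$ allowed in [1], and it approaches $1/2$ at the opposite corner $(b,g)=(1,\frac12)$.

### 6.3 A Schedule without Tuning

**Corollary 3.** *The step sizes*
$$\beta_k=\frac{\log^2(k+3)}{k+3},\qquad\gamma_k=\frac1{\sqrt{k+3}\,\log(k+3)}$$
*give $\mathcal E_n=O(n^{-1/2}\log^{3/2}n)$.*

*Proof.* For large $n$, each sequence varies by less than a factor of two over the last $\lfloor n/3\rfloor$ iterations. There, $n\beta$ has order $\log^2n$ and $\gamma/\sqrt\beta$ has order $\log^{-2}n$. So (5) holds for this segment, and Theorem 2 applies. ∎

These step sizes use neither $n$ nor any problem constant. Both sequences are square summable and not summable, so the only step-size condition of [1] that they violate is $\gamma_k=o(\beta_k)$. By Lemma 4, their rate is optimal among all algorithms up to the logarithmic factor.

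## 7 Conclusion

We have determined, up to a logarithm, how the worst-case error of QPO on the concave class $\mathcal P_M$ depends on the permitted ratio of its deterministic step sizes. The ordering assumed in [1] limits the rate to $n^{-1/3}$. Reversing it makes the same recursions nearly minimax optimal.

The lower bound is a worst-case statement, and individual problems may converge faster. Our hard instances depend on the budget, and their densities are bounded but not uniformly Lipschitz. We have not treated data-dependent step sizes, or the density-normalized and proximal variants in [1]. Whether these variants or smoother densities remove the barrier, and whether the remaining logarithm is necessary, are questions for future work.
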